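# Adaptive Output Consensus of Heterogeneous Strict-Feedback Multi-agent Systems: A Short Proof by One Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang solved the adaptive output consensus problem for parametric strict-feedback agents of different orders that exchange only their outputs. They assume a neutrally stable linear leader and a fixed digraph with a spanning tree rooted at the leader. This note gives a short, self-contained proof of their theorem, for the same compensator and controller and under the same assumptions. The proof rests on an output dissipation inequality for the compensators, which is read directly from the equation defining their gain. Adding the local backstepping energies gives one Lyapunov function for the whole network, from which global uniform boundedness and asymptotic tracking follow. No auxiliary digraph, modal decomposition, or input-to-state stability argument is needed. Under the same assumptions, the proof also covers every coupling strength above half the original threshold, and a gain that does not depend on the graph.

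## I. Introduction

In leader-following output consensus, every agent of a network must reproduce a signal that only some agents can measure. When the agents have different dynamics, a common method is to give each a local model of the leader, synchronize the models, and let each agent track its own model. Designs of this kind often transmit the variables of the models, as in [2]. The framework of [3] transmits only physical outputs, but imposes small gain conditions on the local controllers. For agents with mismatched uncertainties, related designs use local filters [4] or locally generated reference outputs [5].

Li and Wang [1] avoided the small gain conditions by giving each agent a chain of copies of the leader, longer by one than the order of the agent. Their main result [1, Theorem 2] states that this compensator, combined with adaptive backstepping, keeps all signals bounded and achieves asymptotic tracking. The hypotheses are a neutrally stable, detectable leader and a spanning tree rooted at it.

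The proof in [1] is the simplest earlier one known to us. It builds an enlarged digraph, lifts the spanning tree to it, and applies a spectral lemma from [6]. It then splits the compensator network into modes and applies a Riccati lemma from [7] to each. This shows that the network matrix is Hurwitz and gives input-to-state stability (ISS). Finally, an induction over partial Lyapunov functions and Barbalat's lemma give local tracking, which ISS converts into consensus.

In this note, we prove the same theorem without first establishing stability of the compensator network. The conclusion concerns outputs, so it suffices to have an energy that bounds the state errors and dissipates their outputs. Compared with [1], the argument has the following advantages.

- One differentiation of an explicit quadratic form replaces the modal decomposition, the Riccati lemma, and the ISS step. The only graph fact needed is proved in a few lines on the original digraph.
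- One Lyapunov function bounds the integral of the squared consensus error itself. There is no induction over Lyapunov functions, and convergence need not be passed from one subsystem to another.
- The same computation covers more gains. The condition $\mu\ge 1/\lambda_*$ of [1], recalled in Section III-A, is relaxed to $\mu>1/(2\lambda_*)$. A gain computed from the leader alone is also covered.

The compensator and controller are those of [1], and our tools have classical sources. The closest antecedent of our quadratic form is Tuna's proof of synchronization for identical neutrally stable linear systems [8], which also contains the graph-independent gain for that setting. See [9] for related graph Lyapunov equations. The factor $1/2$ is familiar from linear synchronization [10]. Lemma 1 uses the maximum argument for diagonally dominant matrices [11], Lemma 2 uses the skew-symmetry of tuning-function designs [12], and the last step of Theorem 2 is Tao's alternative to Barbalat's lemma [13]. Our contribution is to combine these ideas into a direct proof for the nonlinear closed loop. Each is worked out below, and no result of these papers is assumed.

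Section II states the problem and proves the graph lemma. Section III contains the rest of the proof. Section IV gives an example, and Section V concludes.

***Notation.*** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\otimes$ is the Kronecker product. Matrix inequalities refer to symmetric matrices and the semidefinite order. Recall that a Kronecker product of positive (semi)definite matrices is positive (semi)definite. Partial derivatives with respect to vectors are row vectors, and empty sums are zero.

## II. Problem Formulation and Preliminaries

Agent $i\in\{1,\dots,N\}$ has order $r_i\ge1$ and dynamics

$$
\dot x_{i,l}=x_{i,l+1}+\psi_{i,l}(x_{i,1},\dots,x_{i,l})^T\theta_i,\quad l=1,\dots,r_i,\qquad y_i=x_{i,1}. \tag{1}
$$

Here $x_i=[x_{i,1},\dots,x_{i,r_i}]^T$ is the state, and $x_{i,r_i+1}$ stands for the scalar input $u_i$. The functions $\psi_{i,l}$ are known and smooth. The constant $\theta_i\in\mathbb R^{m_i}$ is unknown, and no bound on it is given. The leader is

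$$
\dot x_0=Ax_0,\qquad y_0=Cx_0, \tag{2}
$$

with $x_0\in\mathbb R^\nu$, $y_0\in\mathbb R$, and $(A,C)$ detectable.

Communication follows a fixed digraph on the nodes $0,1,\dots,N$, where node $0$ is the leader. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$ and zero otherwise, and $a_{ii}=0$. Put

$$
d_i=\sum_{j=0}^Na_{ij},\qquad s_i=\sum_{j=0}^Na_{ij}(y_i-y_j).
$$

The permitted control laws have the form

$$
u_i=h_i(x_i,\xi_i),\qquad \dot\xi_i=g_i(\xi_i,x_i,s_i). \tag{3}
$$

**Problem 1.** Find a law (3) under which all closed-loop signals are globally uniformly bounded and $e_i:=y_i-y_0\to0$ for every $i$.

Global uniform boundedness means that solutions exist for all $t\ge0$ and that, for each compact set of initial states, one constant bounds all states and inputs for all time. The closed loop is time invariant, so the initial time plays no role. We use the two assumptions of [1].

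**Assumption 1.** Every eigenvalue of $A$ is semisimple and lies on the imaginary axis.

**Assumption 2.** Every node can be reached from node $0$ by a directed path. Equivalently, node $0$ is the root of a directed spanning tree.

Let $n=\sum_i(r_i+1)$, and index vectors of length $n$ by the pairs $(i,l)$ with $1\le i\le N$ and $1\le l\le r_i+1$. With the convention $v_{0,1}=0$, define $H\in\mathbb R^{n\times n}$ by

$$
(Hv)_{i,l}=v_{i,l}-v_{i,l+1}\quad(l\le r_i),\qquad
(Hv)_{i,r_i+1}=\sum_{j=0}^Na_{ij}(v_{i,r_i+1}-v_{j,1}). \tag{4}
$$

This is the matrix $\hat{\mathcal H}$ used to choose the gain in [1]. Let $\lambda_*$ be the smallest real part of its eigenvalues.

**Lemma 1.** *Under Assumption 2, $\lambda_*>0$.*

**Proof.** Suppose that $Hv=\lambda v$ with $0\ne v\in\mathbb C^n$ and $\operatorname{Re}\lambda\le0$. By (4), $v_{i,l+1}=(1-\lambda)v_{i,l}$ for $l\le r_i$. Hence $m:=\max_i|v_{i,1}|>0$, and

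$$
(d_i-\lambda)(1-\lambda)^{r_i}v_{i,1}=\sum_{j=0}^Na_{ij}v_{j,1}.
$$

Follow a path from node $0$ to a node attaining $m$, and let $i$ be the first node on it with $|v_{i,1}|=m$. Its predecessor $j$ has $a_{ij}>0$ and $|v_{j,1}|<m$, so the right side has modulus less than $d_im$. Since $\operatorname{Re}\lambda\le0$, the left side has modulus at least $d_im$. This is a contradiction. ∎

## III. Main Results

### A. A dissipation inequality for the compensator

The compensator of [1] is

$$
\begin{aligned}
\dot\eta_{i,l}&=A\eta_{i,l}-KC(\eta_{i,l}-\eta_{i,l+1}),\qquad l=1,\dots,r_i,\\
\dot\eta_{i,r_i+1}&=A\eta_{i,r_i+1}-d_iKC(\eta_{i,r_i+1}-\eta_{i,1})-Ks_i,
\end{aligned} \tag{5}
$$

with $\eta_{i,l}\in\mathbb R^\nu$. Call the gain $K\in\mathbb R^{\nu\times1}$ *admissible* if there are a matrix $P>0$ and scalars $\sigma<\lambda_*$ and $\gamma\ge0$ such that

$$
K=PC^T,\qquad AP+PA^T\le2\sigma KK^T-\gamma P. \tag{6}
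$$

The gain in [1] is

$$
K=\mu P_0C^T,\qquad AP_0+P_0A^T+I-P_0C^TCP_0=0,\quad P_0>0, \tag{7}
$$

with $\mu\ge1/\lambda_*$. Under Assumption 2, it is admissible for every $\mu>1/(2\lambda_*)$. Indeed, $\mu>0$ by Lemma 1, and $P=\mu P_0$ satisfies

$$
AP+PA^T=\mu^{-1}KK^T-\mu I.
$$

Thus (6) holds with $\sigma=1/(2\mu)$ and $\gamma=1/\|P_0\|$.

Define

$$
\bar\eta_{i,l}=\eta_{i,l}-x_0,\qquad v_{i,l}=C\bar\eta_{i,l},\qquad \hat e_i=y_i-C\eta_{i,1},
$$

and stack these into vectors $\bar\eta$, $v=(I_n\otimes C)\bar\eta$, and $\hat e$. Then

$$
e_i=v_{i,1}+\hat e_i, \tag{8}
$$

which also holds for $i=0$ if we put $e_0=\hat e_0=0$.

**Theorem 1.** *Let $K$ be admissible. There are a positive definite quadratic form $W(\bar\eta)$ and a constant $b\ge0$ such that, along (2) and (5), whatever the inputs of the agents,*

$$
\dot W\le-\gamma W-\|v\|^2+b\|\hat e\|^2. \tag{9}
$$

**Proof.** By (8) and $y_i-y_j=e_i-e_j$,

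$$
d_iC(\eta_{i,r_i+1}-\eta_{i,1})+s_i=(Hv)_{i,r_i+1}+\sum_{j=0}^Na_{ij}(\hat e_i-\hat e_j).
$$

Subtracting (2) from (5) therefore gives, for a constant matrix $B$,

$$
\dot{\bar\eta}=(I_n\otimes A)\bar\eta-(I_n\otimes K)(Hv+B\hat e).
$$

All eigenvalues of $F=H-\sigma I$ have positive real part. Hence $Q=2\int_0^\infty e^{-F^Tt}e^{-Ft}\,dt$ converges, is positive definite, and satisfies $QF+F^TQ=2I$. Take

$$
W=\bar\eta^T(Q\otimes P^{-1})\bar\eta .
$$

By (6), $P^{-1}K=C^T$ and $P^{-1}A+A^TP^{-1}\le2\sigma C^TC-\gamma P^{-1}$. Consequently,

$$
\begin{aligned}
\dot W&=\bar\eta^T\big[Q\otimes(P^{-1}A+A^TP^{-1})\big]\bar\eta-2v^TQ(Hv+B\hat e)\\
&\le-\gamma W-2v^TQFv-2v^TQB\hat e\\
&=-\gamma W-2\|v\|^2-2v^TQB\hat e .
\end{aligned}
$$

Since $2|v^TQB\hat e|\le\|v\|^2+\|QB\|^2\|\hat e\|^2$, (9) holds with $b=\|QB\|^2$. ∎

### B. The adaptive controller

Fix an agent and omit its index $i$. Let $c_1,\dots,c_r$ be arbitrary positive constants, let $\hat\theta$ be the parameter estimate, and put $\tilde\theta=\hat\theta-\theta$. Starting from $\alpha_0=C\eta_1$ and $z_0=0$, define for $k=1,\dots,r$

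$$
\begin{aligned}
z_k&=x_k-\alpha_{k-1},\qquad
w_k=\psi_k-\sum_{l=1}^{k-1}\frac{\partial\alpha_{k-1}}{\partial x_l}\psi_l,\qquad
p_k^T=\frac{\partial\alpha_{k-1}}{\partial\hat\theta},\\
\phi_k&=\sum_{l=1}^{k-1}\frac{\partial\alpha_{k-1}}{\partial x_l}x_{l+1}
+\sum_{l=1}^{k}\frac{\partial\alpha_{k-1}}{\partial\eta_l}\big[A\eta_l-KC(\eta_l-\eta_{l+1})\big],\\
\alpha_k&=-c_kz_k-z_{k-1}+\phi_k-w_k^T\hat\theta+p_k^T\sum_{l=1}^{k}w_lz_l+w_k^T\sum_{l=1}^{k-1}p_lz_l .
\end{aligned} \tag{10}
$$

The controller is

$$
u=\alpha_r,\qquad\dot{\hat\theta}=\sum_{l=1}^rw_lz_l. \tag{11}
$$

These are formulas (22), (27) and (31) of [1] with the terms regrouped. There $z_k$ is written $\hat e_{i,k}$, and the tuning function $\tau_{i,k}$ is $\sum_{l\le k}w_lz_l$. Note that $p_1=0$ and $z_{i,1}=\hat e_i$.

By construction, $\alpha_k$ is a smooth function of $x_1,\dots,x_k$, $\eta_1,\dots,\eta_{k+1}$, and $\hat\theta$. Thus (5) and (11) form a law of type (3).

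**Lemma 2.** *Along (1), (5) and (11), the function $V=\frac12\sum_{k=1}^rz_k^2+\frac12\|\tilde\theta\|^2$ satisfies*

$$
\dot V=-\sum_{k=1}^rc_kz_k^2. \tag{12}
$$

**Proof.** Put $z_{r+1}=0$, so that $x_{k+1}=z_{k+1}+\alpha_k$ for $1\le k\le r$. For these $k$, the function $\alpha_{k-1}$ does not involve $\eta_{r+1}$. The chain rule, followed by (10) and (11), gives

$$
\begin{aligned}
\dot z_k&=z_{k+1}+\alpha_k-\phi_k+w_k^T\theta-p_k^T\dot{\hat\theta}\\
&=-c_kz_k-w_k^T\tilde\theta+(z_{k+1}-z_{k-1})+\sum_{l<k}p_l^Tw_k\,z_l-\sum_{l>k}p_k^Tw_l\,z_l ,
\end{aligned}
$$

where $l$ ranges over $1,\dots,r$. Multiply by $z_k$ and sum over $k$. The terms $z_k(z_{k+1}-z_{k-1})$ telescope to zero. The two double sums cancel on exchanging $k$ and $l$. What remains is $-\sum_kc_kz_k^2-\tilde\theta^T\dot{\hat\theta}$. Adding $\frac{d}{dt}\frac12\|\tilde\theta\|^2=\tilde\theta^T\dot{\hat\theta}$ proves (12). ∎

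### C. Stability analysis

The case $\mu\ge1/\lambda_*$ of the next statement is [1, Theorem 2].

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $K$ be given by (7) with $\mu>1/(2\lambda_*)$, or let it be any other admissible gain. Then, for all parameters $\theta_i$ and all $c_{i,k}>0$, the signals of the closed loop (1), (2), (5), (11) are globally uniformly bounded, and from every initial state*

$$
\lim_{t\to\infty}\big(y_i(t)-y_0(t)\big)=0,\qquad i=1,\dots,N.
$$

**Proof.** Let $V_i$ be the function of Lemma 2 for agent $i$, and set

$$
U=W+\kappa\sum_{i=1}^NV_i,\qquad\kappa=\frac{1+b}{\min_ic_{i,1}} .
$$

The closed loop is smooth. On the maximal interval of existence of a solution, (9), (12) and (8) give

$$
\dot U\le-\|v\|^2-\|\hat e\|^2\le-\frac12\sum_{i=1}^Ne_i^2. \tag{13}
$$

Thus $U(t)\le U(0)$, which bounds $\bar\eta$, all $z_{i,k}$, and all $\hat\theta_i$. Assumption 1 bounds $x_0$, and hence every $\eta_{i,l}$. The identities $x_{i,k}=z_{i,k}+\alpha_{i,k-1}$ then bound $x_{i,1},\dots,x_{i,r_i}$ and $u_i$ in turn. These bounds are uniform over compact sets of initial states, because $U$ and the $\alpha_{i,k}$ are continuous. Solutions therefore exist for all $t\ge0$ and are globally uniformly bounded.

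Integrating (13) gives $\int_0^\infty e_i^2\,dt\le2U(0)$, and $\dot e_i$ is bounded by (1) and (2). Hence $\frac{d}{dt}e_i^3=3e_i^2\dot e_i$ is absolutely integrable. So $e_i^3$, and with it $e_i$, has a finite limit. This limit is zero because $e_i^2$ is integrable. ∎

**Remark 1.** The neighbors enter (5) only through $\dot\eta_{i,r_i+1}$, and the backstepping never differentiates $\eta_{i,r_i+1}$. This feature of the design in [1] is why (12) contains no network term. The weight $\kappa$ can therefore be as large as needed. It appears only in the analysis, so no small gain condition arises.

**Remark 2.** Under Assumption 1, $A=TST^{-1}$ with $T$ real and $S$ real skew-symmetric. Then $P=\mu TT^T$ satisfies $AP+PA^T=0$. Under Assumption 2, Lemma 1 shows that (6) holds with $\sigma=\gamma=0$. Theorem 2 therefore applies to

$$
K=\mu\,TT^TC^T\qquad\text{for every }\mu>0. \tag{14}
$$

This is the type of gain used for linear agents in [8]. It does not depend on the graph, on $N$, or on the orders $r_i$.

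**Remark 3.** The term $-\gamma W$ in (9) was not used in Theorem 2. We kept it because it also yields the ISS result [1, Theorem 1]. For the gain (7) we have $\gamma>0$, and (9) integrates to

$$
W(t)\le e^{-\gamma(t-t_0)}W(t_0)+\frac b\gamma\sup_{t_0\le\tau\le t}\|\hat e(\tau)\|^2 .
$$

Taking $t_0=0$ gives the ISS estimate. Taking $t_0$ large shows that $\hat e\to0$ implies $\bar\eta\to0$. In [1] the transient term is written with the initial value of a single block. It must be read with the whole vector $\bar\eta(0)$, as here, since the blocks drive one another.

## IV. An Illustrative Example

The following example shows what the larger class of gains provides. Take two agents of the form (1) with $r_1=2$, $r_2=1$, and arbitrary smooth nonlinearities. Let the leader be given by

$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
$$

Let $a_{12}=a_{21}=1$, $a_{20}=0$, and $a_{10}=\delta\in(0,1]$. Both assumptions hold, and (4) gives

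$$
\det(H-\lambda I)=(1+\delta-\lambda)(1-\lambda)^4-1 .
$$

This is positive at $\lambda=0$. At $\lambda=\delta/5$ the five factors are positive with arithmetic mean $1$, so the determinant is at most zero. Hence $\lambda_*\le\delta/5$.

Taking the trace of the Riccati equation in (7) gives $\|P_0C^T\|^2=2$. The rule $\mu\ge1/\lambda_*$ thus requires $\|K\|\ge5\sqrt2/\delta$, which grows without bound as the link to the leader weakens. Since $A$ is skew-symmetric, (14) allows $K=[1,\ 0]^T$ instead. By Theorem 2, this one gain solves Problem 1 for every $\delta\in(0,1]$. The comparison concerns boundedness and convergence, not the speed of convergence.

## V. Conclusion

The output consensus theorem of Li and Wang has been proved under its original assumptions from a single Lyapunov function. This function combines a quadratic form in the compensator errors with the local backstepping energies, and its derivative controls the consensus error directly. The argument also admits coupling strengths above half the original threshold, and a gain determined by the neutrally stable leader alone.
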